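# A SHORT CONVERGENCE RATE ANALYSIS OF THE PROJECTED STOCHASTIC SUBGRADIENT METHOD WITH CONJUGATE GRADIENT-LIKE DIRECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the convergence rate theorem of Sekine and Iiduka for the projected stochastic subgradient method with a conjugate gradient-like direction. The objective function is $c$-strongly convex and has a minimizer over a closed convex set. The subgradient estimates are unbiased and have uniformly bounded second moments, and the previous direction enters the $t$th step with a coefficient of absolute value at most $1/t$. One telescoping inequality shows that the mean squared distance to the minimizer is $\mathcal{O}(t^{-1})$ for both of the step sizes $1/(ct)$ and $2/(c(t+1))$. The proof also removes the logarithmic factor from the original bound for the first step size, gives explicit constants, and does not use the diameter of the constraint set.

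*Mathematics Subject Classification.* 90C15, 90C25.

*Key words and phrases.* conjugate gradient-like direction, mean square convergence, stochastic subgradient, strong convexity.

## 1. Introduction

Our subject is the following problem of stochastic programming [3, 4, 6].

**Problem 1.1.** Let $X \subset \mathbb{R}^n$ be nonempty, closed, and convex, let $\xi$ be a random vector with values in a set $\Xi$, and let $F \colon X \times \Xi \to \mathbb{R}$. The task is to

$$\text{minimize } f(w) := \mathbb{E}[F(w,\xi)] \text{ subject to } w \in X,$$

where $f$ is assumed to be finite and $c$-strongly convex on $X$ for some $c>0$, and to have a minimizer $w^\star \in X$.

In [6], $X$ is bounded and $f$ is Lipschitz continuous. A minimizer then exists by compactness, so Problem 1.1 includes that setting. The motivating application in [3, 6] is the training of support vector machines.

Information about $f$ is obtained by sampling, under the following conditions.

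- (i) Independent copies $\xi_0,\xi_1,\ldots$ of $\xi$ are available.
- (ii) An oracle evaluates a measurable map $\mathsf{G}\colon X\times\Xi\to\mathbb{R}^n$ whose mean $\mathsf{g}(w):=\mathbb{E}[\mathsf{G}(w,\xi)]$ is a subgradient of $f$ at $w$ for every $w\in X$.
- (iii) For some $B>0$, $\mathbb{E}[\|\mathsf{G}(w,\xi)\|^2]\le B^2$ for every $w\in X$.

The standard algorithm in this setting is

$$w_t := P_X\left(w_{t-1}-\gamma_t \mathsf{G}(w_{t-1},\xi_{t-1})\right) \quad (t\ge1), \tag{1.1}$$

where $P_X$ is the projection onto $X$ and $\gamma_t>0$. There are two well-known ways of proving $\mathbb{E}[\|w_t-w^\star\|^2]=\mathcal{O}(t^{-1})$ for suitable step sizes of order $1/t$. Nemirovski, Juditsky, Lan, and Shapiro [4, Section 2.1] and Rakhlin, Shamir, and Sridharan [5, Lemma 1] solve a recursion for the squared distance by induction. Lacoste-Julien, Schmidt, and Bach [3, Section 3.2] telescope a weighted sum of estimates of the function values.

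A *conjugate gradient-like direction* adds a vanishing multiple of the previous direction to the negative gradient; see Iiduka and Yamada [2] for the deterministic case. Sekine and Iiduka [6] combined this direction with (1.1). Starting from $w_0\in X$ and $\mathsf{d}_0:=-\mathsf{G}(w_0,\xi_0)$, their method computes

$$\begin{aligned} \mathsf{d}_t &:= -\mathsf{G}(w_{t-1},\xi_{t-1})+\beta_t\mathsf{d}_{t-1},\\ w_t &:= P_X(w_{t-1}+\gamma_t\mathsf{d}_t) \quad (t\ge1). \end{aligned} \tag{1.2}$$

(Initial points outside $X$ are treated in Remark 3.2.) The results for (1.1) do not apply directly, because $-\mathsf{d}_t$ is in general a biased estimate of a subgradient. Under (i)–(iii), with $X$ bounded, $f$ Lipschitz continuous, and $0\le\beta_t\le1/t$, the main theorem of [6, Theorem 3.1] states that

$$\mathbb{E}\left[\|w_t-w^\star\|^2\right]=\begin{cases}\mathcal{O}\left(\dfrac{1+\log t}{t}\right) & \text{if } \gamma_t=\dfrac{1}{ct},\\[2ex] \mathcal{O}\left(\dfrac1t\right) & \text{if } \gamma_t=\dfrac{2}{c(t+1)}.\end{cases} \tag{1.3}$$

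The proof in [6], which is the only earlier proof of (1.3) that we know of, follows [3]. It controls the bias through the boundedness of $X$ and derives an estimate of the function values. It then carries out a separate summation and averaging argument for each step size.

We obtain both cases of (1.3), without the logarithm, from one inequality. When $\gamma_t\ge 1/(ct)$, the contraction factor in the distance recursion for (1.1) is at most $1-2/t$. We show that the bias in (1.2) adds only $\beta_t^2\le1/t^2$ to this factor, which completes the square:

$$1-\frac2t+\frac1{t^2}=\frac{(t-1)^2}{t^2}.$$

The recursion therefore telescopes after multiplication by $t^2$.

The individual tools are known. Proposition 2.1 is the standard inequality behind the recursions in [4, 5]. Weighted telescoping is the method of [3], and Stich [7, Appendix] uses square weights through the estimate $s(s-2)\le(s-1)^2$. Young's inequality is a common way to handle biased gradients; see, for example, Chen and Luss [1]. Our bound on $\mathsf{d}_t$ is a second-moment version of an induction in [6]. What we add is the observation that the slack in $s(s-2)\le(s-1)^2$ is exactly enough to absorb the conjugate gradient-like term.

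The remaining sections are arranged as follows. Section 2 fixes the definitions and proves the one consequence of strong convexity that we need. Section 3 states and proves the theorem. Section 4 shows by an example that the order $t^{-1}$ cannot be improved for either step size. Section 5 summarizes the paper.

## 2. Mathematical preliminaries

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. Young's inequality is $2\langle x,y\rangle\le\|x\|^2+\|y\|^2$, or equivalently $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$. The projection $P_X$ is nonexpansive and fixes the points of $X$, so $\|P_X(x)-w^\star\|\le\|x-w^\star\|$ for all $x\in\mathbb{R}^n$.

As in [6], *$c$-strong convexity* of $f$ on $X$ means that

$$f(\alpha x+(1-\alpha)y)\le\alpha f(x)+(1-\alpha)f(y)-\frac c2\alpha(1-\alpha)\|x-y\|^2 \tag{2.1}$$

whenever $x,y\in X$ and $\alpha\in(0,1)$. A vector $g$ is a *subgradient* of $f$ at $w\in X$ if $f(y)\ge f(w)+\langle y-w,g\rangle$ for all $y\in X$.

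**Proposition 2.1.** *In Problem 1.1, every subgradient $g$ of $f$ at a point $w\in X$ satisfies $\langle w-w^\star,g\rangle\ge c\|w-w^\star\|^2$.*

*Proof.* Put $u:=w-w^\star$. For $\alpha\in(0,1)$,

$$f(w^\star)+f(w)-\alpha\langle u,g\rangle\le f(w^\star+\alpha u)+f(w-\alpha u)\le f(w^\star)+f(w)-c\alpha(1-\alpha)\|u\|^2.$$

The first inequality holds because $w^\star$ is a minimizer and $g$ is a subgradient. The second is the sum of two instances of (2.1). Hence $\langle u,g\rangle\ge c(1-\alpha)\|u\|^2$, and we let $\alpha\downarrow0$. □

## 3. Convergence rate analysis of the Sekine–Iiduka method

The next theorem contains both cases of (1.3).

**Theorem 3.1.** *Consider Problem 1.1 under conditions (i)–(iii). Let $(w_t)_{t\ge0}$ be generated by (1.2) from $w_0\in X$, where the real numbers $\gamma_t$ and $\beta_t$ satisfy $\gamma_t\ge1/(ct)$ and $|\beta_t|\le1/t$ for all $t\geq 1$. Then, for all $T\ge1$,*

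$$\mathbb{E}\left[\|w_T-w^\star\|^2\right]\le\frac{8B^2}{T^2}\sum_{t=1}^T(t\gamma_t)^2. \tag{3.1}$$

*In particular, the following hold for all $T\ge1$.*

(a) *The step size $\gamma_t:=1/(ct)$ gives*

$$\mathbb{E}\left[\|w_T-w^\star\|^2\right]\le\frac{8B^2}{c^2T}.$$

(b) *The step size $\gamma_t:=2/(c(t+1))$ gives*

$$\mathbb{E}\left[\|w_T-w^\star\|^2\right]\le\frac{32B^2}{c^2T}.$$

*Proof.* Write $\mathsf{G}_t:=\mathsf{G}(w_{t-1},\xi_{t-1})$, $u_t:=w_t-w^\star$, and $a_t:=\mathbb{E}[\|u_t\|^2]$. Since $w_{t-1}\in X$ is independent of $\xi_{t-1}$, condition (iii) gives $\mathbb{E}[\|\mathsf{G}_t\|^2]\le B^2$. Starting from $\mathbb{E}[\|\mathsf{d}_0\|^2]\le B^2$, and using $2/t^2\le1/2$ for $t\ge2$, we obtain by induction

$$\mathbb{E}\left[\|\mathsf{d}_t\|^2\right]\le2B^2+\frac{2}{t^2}\,\mathbb{E}\left[\|\mathsf{d}_{t-1}\|^2\right]\le4B^2\quad(t\ge1). \tag{3.2}$$

By the nonexpansivity of $P_X$ and Young's inequality,

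$$\begin{aligned} \|u_t\|^2&\le\|u_{t-1}+\gamma_t\mathsf{d}_t\|^2\\ &=\|u_{t-1}\|^2-2\gamma_t\langle u_{t-1},\mathsf{G}_t\rangle+2\langle\beta_tu_{t-1},\gamma_t\mathsf{d}_{t-1}\rangle+\gamma_t^2\|\mathsf{d}_t\|^2\\ &\le(1+\beta_t^2)\|u_{t-1}\|^2-2\gamma_t\langle u_{t-1},\mathsf{G}_t\rangle+\gamma_t^2\left(\|\mathsf{d}_{t-1}\|^2+\|\mathsf{d}_t\|^2\right). \end{aligned}$$

The first line and (3.2) show that every $a_t$ is finite, so all terms are integrable. Independence, (ii), and Proposition 2.1 give $\mathbb{E}[\langle u_{t-1},\mathsf{G}_t\rangle]=\mathbb{E}[\langle u_{t-1},\mathsf{g}(w_{t-1})\rangle]\ge ca_{t-1}$. Taking expectations, we therefore have

$$a_t\le\left(1-2c\gamma_t+\beta_t^2\right)a_{t-1}+8B^2\gamma_t^2\le\left(1-\frac1t\right)^2a_{t-1}+8B^2\gamma_t^2,$$

and so

$$t^2a_t-(t-1)^2a_{t-1}\le8B^2(t\gamma_t)^2\quad(t\ge1). \tag{3.3}$$

Summing (3.3) over $t=1,\ldots,T$ proves (3.1). Finally, $t\gamma_t=1/c$ in case (a), and $1/c\le t\gamma_t\le2/c$ in case (b). □

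**Remark 3.2.** The method is stated in [6] with $w_0\in\mathbb{R}^n$, although the oracle there is defined only on $X\times\Xi$. The proof above also covers $w_0\notin X$ when $\mathsf{G}(w_0,\xi_0)$ is defined and square integrable. Enlarge $B$ so that $\mathbb{E}[\|\mathsf{G}(w_0,\xi_0)\|^2]\le B^2$. Then (3.2) is unchanged and $a_1$ is finite. Inequality (3.3) holds for $t\ge2$, because $w_{t-1}\in X$ for these $t$. Summing from $t=2$ gives the bounds of Theorem 3.1 with the additional term $a_1/T^2$, so the rate in (a) and (b) is still $\mathcal{O}(T^{-1})$.

**Remark 3.3.** The proof omits four parts of the argument in [6]: the bound on the bias by the size of $X$ [6, (3.3)], the expansion of $\mathbb{E}[\|\mathsf{d}_t\|^2]$ with its mixed term [6, (3.4)], the function value estimate [6, (3.5)], and the two arguments with averaged iterates. Since the coefficient of $a_0$ in (3.3) is zero, it also needs neither the estimate of the initial distance nor the induction on the rate that [5] uses for (1.1).

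## 4. An exactly solvable example

This section shows that the order of the bounds in (a) and (b) is optimal under the hypotheses of Theorem 3.1. Let $X:=[-1,1]$, let $\xi=\pm1$ with equal probabilities, and set

$$F(w,\xi):=\tfrac12(w-\xi)^2,\qquad \mathsf{G}(w,\xi):=w-\xi,\qquad\beta_t:=0.$$

Then $f(w)=(w^2+1)/2$, and the hypotheses hold with $c=1$, $w^\star=0$, and $B^2=2$.

Both step sizes satisfy $\gamma_1=1$ and $0<\gamma_t\le1$. The projection is therefore inactive, and $w_t=(1-\gamma_t)w_{t-1}+\gamma_t\xi_{t-1}$. It follows that $w_T=\sum_{k=0}^{T-1}p_k\xi_k$ with deterministic weights $p_k$ that depend on $T$ and sum to one. By independence and the Cauchy–Schwarz inequality,

$$\mathbb{E}\left[|w_T-w^\star|^2\right]=\sum_{k=0}^{T-1}p_k^2\ge\frac1T.$$

## 5. Conclusion

We derived the theorem of Sekine and Iiduka from the single telescoping inequality (3.3). For Problem 1.1 under conditions (i)–(iii) and $|\beta_t|\le1/t$, both of their step sizes give a mean squared error of at most $32B^2/(c^2t)$ from any initial point in $X$. In particular, the logarithmic factor in their first bound is unnecessary, and the example shows that the order $t^{-1}$ cannot be improved under these assumptions.
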